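# On the complexity of true edge elimination for the Hermitian eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hermitian matrix can be diagonalized by one rank-1 modification per edge of its graph. Kahl and Lang modelled this process by hypergraph edge elimination. They showed that minimizing the fill-in of the edge–edge adjacency matrix is NP-complete for general hypergraphs, and they left open the case of ordinary graphs, that is, minimum fill-in for line graphs. We prove that this case is NP-complete, even for bipartite series-parallel graphs of treedepth at most five, whereas it is polynomial for outerplanar graphs. Using a recent gap theorem for the sparsest cut problem, we also show that approximation within any constant factor is NP-hard for cubic bipartite graphs. On the other hand, for every simple graph on $n$ vertices, whatever its degrees, a randomized polynomial-time algorithm finds an edge ordering whose fill-in is within a factor $O(\log^2 n)$ of the minimum.

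## 1 Introduction

Cuppen's divide-and-conquer method [8] diagonalizes a tridiagonal matrix through rank-1 modifications. Kahl and Lang [15] carried this idea over to an arbitrary Hermitian matrix $A$ with graph $G=(V,E)$. They write
$$A=D+\sum_{e\in E} r_e\,z_ez_e^H,$$
where $D$ is diagonal and $z_e$ is supported on the two ends of $e$, and they absorb the terms into $D$ one at a time. Each step may enlarge the supports of the remaining vectors, so the edges turn into hyperedges. The overlaps among these hyperedges evolve exactly like the nonzeros in Gaussian elimination on the edge–edge adjacency matrix $A_E$.

Kahl and Lang take the fill-in of $A_E$ as their measure for the "number of growths." They prove that minimizing it is NP-complete if the process may start from an arbitrary hypergraph. The reason is that every irreducible symmetric pattern then occurs as $A_E$, so that Yannakakis' theorem [23] applies. The decomposition above, however, starts from *true edges*, which have two vertices each. The graph of $A_E$ is then the line graph $L(G)$, and the complexity of this case is left open in [15, Section 7].

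Later hardness results for fill-in do not cover line graphs either. Cao and Sandeep [5] exclude approximation schemes for general graphs, and Wu, Austrin, Pitassi and Liu [22] exclude constant ratios under the Small Set Expansion Hypothesis. Bonnet [3] recently showed that constant-factor approximation is NP-hard for treewidth, carving-width, interval completion and related parameters of cubic bipartite graphs. On the algorithmic side, Agrawal, Klein and Ravi [1] approximate the total number of nonzeros after elimination. For the fill-in itself, Natanzon, Shamir and Sharan [18] obtain the ratio $8k$, where $k$ is the optimum, and the ratio $d^{2.5}$ times a polylogarithmic factor, where $d$ is the maximum degree.

In this work we answer the question of Kahl and Lang and bound the approximability of the problem from both sides. Section 2 expresses the fill-in in terms of paths in a tree, and Section 3 shows how true edges can simulate weights exactly. In Section 4 we deduce NP-completeness for bipartite series-parallel graphs (Theorem 4.2), and we show that outerplanar graphs are tractable. These hard instances are planar but have large degrees. Section 5 therefore treats matrices with three off-diagonal nonzeros per row. For them, every constant ratio is NP-hard (Theorem 5.2). This is the only result that depends on the recent manuscripts [3, 19]. In Section 6 we give an ordering algorithm with ratio $O(\log^2 n)$, or $O(\log^3 n)$ without randomization (Theorem 6.5). The ratio refers to the new nonzeros alone and does not depend on the degrees.

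Throughout, *graphs* are simple, while *multigraphs* may have parallel edges but no loops. Every graph belongs to a symmetric positive definite matrix, for instance its Laplacian plus the identity. We write $\partial X$ for the set of edges with exactly one end in $X$, and $\lambda(u,v)$ for the minimum size of a cut separating $u$ from $v$.

## 2 Edge elimination and tree layouts

Eliminating a hyperedge $x$ removes $x$ and replaces every remaining hyperedge $e$ that intersects $x$ by $e\cup x$. Hyperedges keep their identity even if they become equal as sets.

**Definition 2.1.** For an ordering $\sigma$ of the edges of a graph $G$, let $\operatorname{fill}(G,\sigma)$ be the number of unordered pairs of disjoint edges that come to intersect while both are still present. Put $\operatorname{fill}(G)=\min_\sigma\operatorname{fill}(G,\sigma)$. The problem TRUE EDGE FILL-IN asks, given $G$ and $k$, whether $\operatorname{fill}(G)\le k$.

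By [15, Section 6], $\operatorname{fill}(G,\sigma)$ is the usual fill-in of $L(G)$ under the ordering $\sigma$. We use three classical facts [11, 20].

- A graph together with its fill edges is chordal.
- From any chordal supergraph one can compute in polynomial time an ordering whose fill edges lie in that supergraph.
- The chordal graphs are exactly the intersection graphs of subtrees of a tree.

To keep the two structures apart, we speak of the *nodes* and *links* of such a tree.

**Definition 2.2.** A *layout* of a multigraph $G$ is a tree $T$ that has the vertices of $G$ among its leaves. It is *binary* if all its other nodes have degree three. For an edge $e$, let $T[e]$ be the path of $T$ between the ends of $e$. Two edges *meet* if their paths share a node, and two disjoint edges that meet form a *fill pair*. We write $\tau(G,T)$ for the number of meeting pairs, $\operatorname{fill}(G,T)$ for the number of fill pairs, and $\tau(G)=\min_T\tau(G,T)$.

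The next lemma is the counting version of a known description of the treewidth of line graphs [14, 17].

**Lemma 2.3.** *For every graph $G$,*
$$\operatorname{fill}(G)=\min_T\operatorname{fill}(G,T)=\tau(G)-\sum_{v\in V}\binom{\deg v}{2},$$
*and the minimum is attained by a binary layout. From any layout $T$ one can compute in polynomial time an ordering $\sigma$ with $\operatorname{fill}(G,\sigma)\le\operatorname{fill}(G,T)$.*

*Proof.* The meeting pairs of a layout form a chordal supergraph of $L(G)$. This gives the last statement.

Conversely, given $\sigma$, represent the filled graph by subtrees $S_e$ of a tree. The subtrees of the edges at a vertex $v$ intersect pairwise, so they have a common node. Attach a new leaf $v$ to that node. In the resulting layout $T$, the path $T[e]$ lies in $S_e$ except for its two ends. Hence every fill pair of $T$ is a fill edge of $\sigma$.

The second equality holds because edges with a common end always meet. Finally, deleting unused leaves, suppressing nodes of degree two and splitting nodes of degree above three creates no new meeting pair. ∎

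If a layout is rooted, we write $X_t$ for the set of vertices in the subtree at the node $t$, and we call $X_t$ a *cluster*. The *top* of an edge $e$ is the node of $T[e]$ closest to the root. Let $k_t$ be the number of edges with top $t$.

**Lemma 2.4.** *In a rooted layout, at most $k_t(k_t+|\partial X_t|)$ meeting pairs have $t$ as the lower of their two tops.*

*Proof.* If two paths share a node, both tops are ancestors of that node, and the lower top lies on both paths. An edge whose path contains $t$ has top $t$ or belongs to $\partial X_t$. ∎

**Lemma 2.5.** *We have $\operatorname{fill}(G)=\sum_B\operatorname{fill}(B)$, where $B$ ranges over the blocks of $G$. Layouts of the blocks can be combined in polynomial time without creating further fill pairs.*

*Proof.* A layout of $G$ is a layout of each block, which gives "$\ge$". Given layouts of the blocks, identify all copies of each vertex $v$ and attach a new leaf $v$ to the resulting node. If $G$ is disconnected, join the resulting trees by links between inner nodes. Edges of different blocks then meet only if they have a common end. ∎

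## 3 Simulating weights with true edges

Parallel edges are a convenient way to encode weights, but the graph of a matrix has none. We therefore pass to the *subdivision* $\Gamma'$ of a multigraph $\Gamma$, in which each edge $e=uv$ is replaced by two *halves* $us_e$ and $s_ev$. The graph $\Gamma'$ is simple and bipartite. Under a connectivity condition, the effect of this operation can be computed exactly.

**Lemma 3.1.** *Let $\Gamma$ be a multigraph in which $\lambda(u,v)=\min(\deg u,\deg v)$ for every edge $uv$. Then*
$$\tau(\Gamma')=\tau(\Gamma)+\sum_{uv\in E(\Gamma)}\min(\deg u,\deg v).$$

*Proof.* Let $T$ be a layout of $\Gamma'$, and hence also of $\Gamma$. For $e\in E(\Gamma)$, let $p_e$ be the node of $T[e]$ closest to the leaf $s_e$. The paths of both halves of $e$ contain $p_e$, and together they cover $T[e]$.

Suppose that two edges $e\ne f$ meet. Among the four pairs consisting of a half of $e$ and a half of $f$, the number that meet is at least
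$$1+[\,p_e\in T[f]\,]+[\,p_f\in T[e]\,],\tag{1}$$
where a bracket is $1$ if its condition holds and $0$ otherwise. Indeed, some pair always meets. If $p_e\in T[f]$, then one half of $f$ meets both halves of $e$, and likewise with $e$ and $f$ exchanged. The two conditions together give three different pairs.

Let $\ell(p)$ be the number of edges of $\Gamma$ whose path contains the node $p$. Summing (1), and adding one pair for the two halves of each edge, we get
$$\tau(\Gamma',T)\ge\tau(\Gamma,T)+\sum_e\ell(p_e).\tag{2}$$
For $e=uv$, the node $p_e$ is incident with a link that separates $u$ from $v$. Thus $\ell(p_e)\ge\lambda(u,v)$, which proves the lower bound.

For the upper bound, take an optimal layout of $\Gamma$. For each edge $e$, choose an end $u$ of smaller degree, insert a new node $p_e$ into the link at the leaf $u$, and attach $s_e$ to it. Then $\ell(p_e)=\deg u$, and the nodes $p_e$ are distinct.

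It remains to check that (1) is now exact. Halves of $e$ and $f$ can meet only on the path $Q=T[e]\cap T[f]$. If $p_e\notin Q$, then only one half of $e$ touches $Q$, and similarly for $f$. If both $p_e$ and $p_f$ lie on $Q$, then the half of $e$ that avoids $p_f$ does not meet the half of $f$ that avoids $p_e$. So equality holds in (1) and in (2). ∎

**Example 3.2.** If $\Gamma$ consists of $k$ parallel edges, then $\Gamma'=K_{2,k}$ and $\tau(\Gamma')=\binom k2+k^2$. Exactly $k^2$ pairs of edges of $K_{2,k}$ have a common end, so $\operatorname{fill}(K_{2,k})=\binom k2$.

Next we show that one additional vertex turns the fill-in into a cost that is linear in the edge multiplicities. This cost is the vertex-weighted form of Dasgupta's clustering objective [9].

**Definition 3.3.** Let $H$ be a multigraph with $m\ge1$ edges and positive integer *masses* $\mu(x)$ on its vertices. A *hierarchy* is a rooted tree in which the vertices of $H$ are childless nodes. Its *cost* is $\sum_{e\in E(H)}\mu(X_e)$, where $X_e$ is the smallest cluster containing both ends of $e$. The minimum cost is denoted by $\operatorname{das}(H,\mu)$.

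**Lemma 3.4.** *Put $M=m^2$. Form $\Gamma$ by joining a new vertex $r$ to each $x\in V(H)$ by $M\mu(x)$ parallel edges, and let $G=\Gamma'$. Then*
$$0\le\operatorname{fill}(G)-\kappa-M\operatorname{das}(H,\mu)<M,$$
*where*
$$\kappa=\binom{\deg r}{2}+\sum_{uv\in E(\Gamma)}\min(\deg u,\deg v)-\sum_{v\in V(G)}\binom{\deg v}{2}.$$

*Proof.* Root a layout $T$ of $\Gamma$ at the leaf $r$. Deleting $r$ leaves a hierarchy of $H$, and every hierarchy arises in this way. All edges at $r$ meet each other. An edge $rx$ meets $e\in E(H)$ if and only if $x\in X_e$. Therefore
$$\tau(\Gamma,T)=\binom{\deg r}{2}+M\sum_{e\in E(H)}\mu(X_e)+\tau(H,T),$$
and $0\le\tau(H,T)\le\binom m2<M$.

We now verify the hypothesis of Lemma 3.1. If $x\in X\subseteq V(H)$, then $|\partial X|\ge\deg x$ in $\Gamma$. This is clear for $X=\{x\}$, and otherwise
$$|\partial X|\ge M(\mu(x)+1)\ge M\mu(x)+m\ge\deg x.$$
In any cut separating $u$ from $v$, the side without $r$ contains $u$ or $v$. Hence $\lambda(u,v)\ge\min(\deg u,\deg v)$, and the reverse inequality is trivial. Lemmas 3.1 and 2.3 complete the proof. ∎

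## 4 NP-completeness results

We apply Lemma 3.4 to a tree with parallel edges. Computing $\operatorname{das}$ on trees is NP-hard by work of Cicalese, Jacobs, Laber and Molinaro [7], who phrase it as a search problem. Their masses are exponentially large, however, and Lemma 3.4 needs numbers of polynomial size. We therefore give a different reduction. It uses Smith's rule from scheduling [21] and the familiar expression of a weighted completion time as a sum of squares; cf. [12].

We start from 3-PARTITION [10], which shows that the following problem is NP-complete with numbers written in unary. Given positive integers $s_1,\dots,s_N,q,B$ with $\sum_i s_i=qB$, can the indices be partitioned into $q$ sets, each of total size $B$? After doubling, we may assume that $B$ and all $s_i$ are even.

**Lemma 4.1.** *From such an instance one can construct in polynomial time a multigraph $H$ whose underlying graph is a tree, polynomially bounded masses $\mu$, and an integer $D_0$, such that a partition exists if and only if $\operatorname{das}(H,\mu)<D_0$.*

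*Proof.* For $1\le t\le N+q$ put
$$b_t=\begin{cases}(q-1)s_t,&t\le N,\\ B,&t>N,\end{cases}\qquad L_t^*=\sum_{t'\ge t}b_{t'}.$$
A *leg* is a pair $g=(i,j)$ with $1\le i\le N$ and $1\le j\le q$. For each leg define
$$a_g=s_i,\qquad \psi_g(\rho)=a_g\sum_{t=1}^{\rho}\Big(L_t^*+\frac{a_g}2\Big),\qquad w_g=\psi_g(N+j)-\psi_g(i).$$
Each $w_g$ is a positive integer.

The multigraph $H$ has a center $c$ and two vertices $x_g,y_g$ for each leg, with masses
$$\mu(x_g)=a_g\,i,\qquad\mu(y_g)=a_g(N+j-i).$$
Let $\mu_0$ be the sum of all these masses, and put $\mu(c)=Z=1+\mu_0\sum_g w_g$. Join $c$ to $x_g$ by $Za_g$ parallel edges, and $x_g$ to $y_g$ by $w_g$ parallel edges. All numbers are polynomially bounded.

For a set $S$ of legs, let $\rho_g=N+j$ if $g=(i,j)\in S$, and $\rho_g=i$ otherwise. Define
$$\Phi(S)=\sum_{g\le g'}a_ga_{g'}\min(\rho_g,\rho_{g'})+\sum_{g\notin S}w_g,$$
where the first sum is over unordered pairs of legs and includes $g=g'$. We claim that
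$$0\le\operatorname{das}(H,\mu)-Z^2\sum_g a_g-Z\min_S\Phi(S)<Z.\tag{3}$$

For the lower bound, take any hierarchy. Let $S$ consist of the legs $g$ for which the smallest cluster containing $x_g$ and $y_g$ does not contain $c$. For $g\notin S$, the edges $x_gy_g$ cost at least $Zw_g$. For $g\in S$, every cluster containing $c$ and $x_g$ also contains $y_g$. In both cases, a cluster containing $c$ and $x_g$ receives mass at least $a_g\rho_g$ from the leg $g$.

Let $C_g$ be the smallest cluster containing $c$ and $x_g$. These clusters are nested, so for $g\ne g'$ we have $x_{g'}\in C_g$ or $x_g\in C_{g'}$. It follows that
$$\sum_g a_g\,\mu(C_g)\ge Z\sum_g a_g+\sum_{g\le g'}a_ga_{g'}\min(\rho_g,\rho_{g'}).\tag{4}$$
The edges at $c$ cost $Z$ times the left-hand side. This proves the lower bound in (3).

For the upper bound, fix $S$ and build a hierarchy from the bottom up. First merge $x_g$ with $y_g$ for each $g\in S$. Then merge the clusters containing the vertices $x_g$ into the cluster of $c$, one at a time, in order of nondecreasing $\rho_g$. Finally add the remaining vertices $y_g$. Now (4) holds with equality. The edges $x_gy_g$ cost at most $w_g\mu_0$ if $g\in S$, and at most $w_g(Z+\mu_0)$ otherwise. Since $\mu_0\sum_g w_g<Z$, we obtain (3).

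To evaluate $\Phi$, put $L_t=\sum_{g:\,\rho_g\ge t}a_g$. Expanding the squares gives
$$\sum_{g\le g'}a_ga_{g'}\min(\rho_g,\rho_{g'})=\frac12\sum_tL_t^2+\frac12\sum_ga_g^2\rho_g .$$
Moreover $\sum_tL_tL_t^*=\sum_ga_g\sum_{t\le\rho_g}L_t^*$. So the right-hand side equals
$$\frac12\sum_t(L_t-L_t^*)^2-\frac12\sum_t(L_t^*)^2+\sum_g\psi_g(\rho_g).$$
By the choice of $w_g$,
$$\Phi(S)=\Phi_0+\frac12\sum_t(L_t-L_t^*)^2,\qquad\Phi_0=\sum_{g=(i,j)}\psi_g(N+j)-\frac12\sum_t(L_t^*)^2 .$$
All $L_t$ and $L_t^*$ are even. Hence $\Phi_0$ is an integer, and $\Phi(S)\ge\Phi_0+2$ unless $L=L^*$.

The equality $L=L^*$ says that, for every $t$, the legs with $\rho_g=t$ have total weight $b_t$. For $t=i\le N$, this means that exactly one leg $(i,j)$ lies in $S$. For $t=N+j$, it means that $\sum_{i:(i,j)\in S}s_i=B$. Such a set $S$ is precisely a partition of the required kind. By (3), we may take $D_0=Z^2\sum_ga_g+Z(\Phi_0+1)$. ∎

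**Theorem 4.2.** *TRUE EDGE FILL-IN is NP-complete, even for bipartite series-parallel graphs of treedepth at most five. Equivalently, minimum fill-in is NP-complete for the line graphs of these graphs.*

*Proof.* An ordering serves as a certificate, so the problem is in NP. Apply Lemma 3.4 to the output of Lemma 4.1. The resulting graph $G$ has polynomial size, and a partition exists if and only if $\operatorname{fill}(G)\le\kappa+MD_0-1$.

A tree together with a vertex adjacent to all its vertices is 2-connected and has no $K_4$ minor. Adding parallel edges and subdividing edges preserves both properties. So $G$ is series-parallel, and in particular planar. It is bipartite because every edge was subdivided.

Deleting $r$ and $c$ separates the legs from each other. Deleting $x_g$ and $y_g$ within each leg then leaves only isolated vertices. Thus the treedepth is at most five. ∎

The theorem does not extend to the standard subclass of outerplanar graphs, unless P = NP.

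**Lemma 4.3.** *For outerplanar graphs, $\operatorname{fill}(G)$ can be computed in polynomial time.*

*Proof.* By Lemma 2.5 we may assume that $G$ is 2-connected. Minimum fill-in can be computed in time polynomial in the size of a graph and its number of minimal separators [4].

Let $S$ be a minimal separator of $L(G)$. Then $L(G)-S$ has two components that each contain a neighbor of every element of $S$. They span disjoint connected vertex sets $X$ and $Y$ of $G$, and every edge of $S$ joins $X$ to $Y$. Every edge leaving $X$ or $Y$ lies in $S$. Hence $X\cup Y=V$ and $S=\partial X$.

Both $X$ and $Y$ are arcs of the outer cycle, since otherwise a path in $X$ would cross a path in $Y$. So $L(G)$ has $O(n^2)$ minimal separators. ∎

## 5 Inapproximability for cubic graphs

We now turn to bounded degree. We need two results of Bonnet. He derives the first from OpenAI's hardness theorem for uniform sparsest cut [19].

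**Theorem 5.1** ([3, Lemmas 3 and 5]). *Let $\eta=1/40000$.*

1. *For each fixed integer $h\ge1$ there are a constant $W$ and a polynomial-time map from 3-CNF formulas to graphs $J$ with $n_0\ge2$ vertices and nonnegative rational edge weights of total at most $W$, with the following properties. If the formula is satisfiable, $J$ has a cut of weight at most $1$ with at least $\eta n_0$ vertices on each side. Otherwise every cut $\partial S$ has weight at least $h|S|(n_0-|S|)/n_0^2$.*
2. *There are constants $c_0,\gamma>0$ such that, for each integer $b\ge1$, one can construct in time polynomial in $b$ a bipartite graph $F$ with the following properties. It has at most $c_0b$ vertices, all of degree two or three. Every vertex set $S$ satisfies $|\partial S|\ge\gamma\min(|S|,|V(F)\setminus S|)$. The vertices of degree two induce a disjoint union of at least $b+2$ edges.*

Bonnet takes a Cartesian power of $J$ and replaces its vertices by copies of one large graph $F$. We follow his construction and his lower bound for cuts. His instances cannot be used as they stand, because fill-in adds up over the copies and their contribution would hide the gap. We therefore size each copy according to its degree, and we bound a sum over the whole layout instead of a width.

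**Theorem 5.2.** *For every constant $r>1$ it is NP-hard, given a cubic bipartite graph $G$ and an integer $k$, to distinguish $\operatorname{fill}(G)\le k$ from $\operatorname{fill}(G)>rk$.*

*Proof.* Define the absolute constants
$$\theta=1-\eta,\qquad C=\Big\lceil\frac{16}{\theta\eta^2}\Big\rceil+1,\qquad\delta=\frac{2}{9(1+2/\gamma)}.$$
Choose $h$ with $\delta h\ge10$ and $\delta^2h^2>4rC$, and let $J$ and $W$ be as in Theorem 5.1. Then choose a constant $d$ such that
$$9c_0^2\beta^2\theta^{d-1}\le1,\qquad\text{where }\beta=2d(W+1)+h.\tag{5}$$

*Construction.* Replace each edge of $J$ of weight $w$ by $\lceil n_0^2w\rceil$ parallel edges. There are now at most $(W+1)n_0^2$ edges. In the satisfiable case, the balanced cut has at most $2n_0^2$ edges. In the unsatisfiable case, $|\partial S|\ge h|S|(n_0-|S|)$ for all $S$.

Let $\Pi$ be the $d$th Cartesian power of this multigraph. Its vertices are the $N=n_0^d$ tuples of vertices of $J$. Each *line*, obtained by fixing all coordinates but one, carries a copy of the multigraph. Put $s=n_0^{d+1}$.

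For $x\in V(\Pi)$, let $F_x$ be the graph of Theorem 5.1(2) for $b_x=\deg_\Pi x+hn_0$. Call a pair of adjacent vertices of degree two a *port*. Each port has one left and one right vertex with respect to the bipartition. For every edge $xy$ of $\Pi$, take a new port in $F_x$ and a new port in $F_y$, and join the left vertex of each to the right vertex of the other. At least two ports of each $F_x$ stay unused. Order them cyclically and join the left vertex of each to the right vertex of the next. The result is a simple cubic bipartite graph $G$ of polynomial size. Put $k=Cs^2$.

*Satisfiable case.* We build a rooted layout whose inner nodes correspond to subsets of $V(\Pi)$, with $V(\Pi)$ at the root. A node at depth $j<d$ is split in two according to the side of the balanced cut that contains coordinate $j+1$. A node at depth $d$ has all vertices of its graphs $F_x$ as children.

Let $t$ have depth $j<d$. Every edge counted by $k_t+|\partial X_t|$ comes from an edge of $\Pi$ that has an end in the set of $t$ and crosses the balanced cut in some coordinate $i\le j+1$. For each $i$, at most $\theta^{j-1}n_0^{d-1}$ lines in direction $i$ meet that set. Each such line contributes at most $4n_0^2$ edges of $G$. Hence
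$$k_t+|\partial X_t|\le4(j+1)\theta^{j-1}s.$$
The numbers $k_t$ at depth $j$ sum to at most $4s$. By Lemma 2.4, the nodes of depth less than $d$ account for at most
$$16s^2\sum_{j\ge0}(j+1)\theta^{j-1}=\frac{16s^2}{\theta\eta^2}$$
meeting pairs.

For a node $t$ at depth $d$, let $b(t)$ be the sum of the $b_x$ over its set. This set has at most $\theta^dN$ elements and meets at most $(\theta n_0)^{d-1}$ lines in each direction. Therefore $b(t)\le\beta\theta^{d-1}s$. We also have $\sum_tb(t)\le\beta s$ and $k_t+|\partial X_t|\le3c_0b(t)$. By Lemma 2.4 and (5), these nodes account for at most $s^2$ meeting pairs. Altogether $\operatorname{fill}(G)\le Cs^2$.

*Unsatisfiable case.* Let $U\subseteq V(\Pi)$ have density $z=|U|/N$, and density $z_Q$ on the line $Q$. The Efron–Stein inequality bounds the variance of a function of independent coordinates by the sum of its expected variances in the single coordinates. For the indicator function of $U$ it reads $z(1-z)\le n_0^{1-d}\sum_Qz_Q(1-z_Q)$. Thus
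$$|\partial_\Pi U|\ge hn_0^2\sum_Qz_Q(1-z_Q)\ge hs\,z(1-z).\tag{6}$$

Give each vertex of $F_x$ the weight $1/(N|V(F_x)|)$. These weights sum to $1$, and each is at most $1/(hs)<1/3$. Root an optimal binary layout at a leaf, and take a lowest node whose cluster $S$ has weight $p\ge1/3$. Then $p<2/3$. Put $\ell=|\partial S|$.

Let $U$ consist of those $x$ for which at least half of $F_x$ lies in $S$. Let $j$ be the number of vertices by which $S$ differs from $\bigcup_{x\in U}V(F_x)$. Expansion of the graphs $F_x$ gives $j\le\ell/\gamma$. Each vertex has at most one edge leaving its graph $F_x$, so $|\partial_\Pi U|\le\ell+j$. Moreover $|p-z|\le j/(hs)$. With (6) we find
$$\tfrac29hs\le hs\,p(1-p)\le hs\,z(1-z)+j\le(1+2/\gamma)\,\ell,$$
and so $\ell\ge\delta hs\ge10$.

The $\ell$ edges of $\partial S$ use a common link and therefore meet pairwise. Each shares an end with at most four others. Hence
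$$\operatorname{fill}(G)\ge\frac{\ell(\ell-5)}2\ge\frac{\ell^2}4>rk.\qquad∎$$

## 6 Choosing edge elimination orderings with a guarantee

Nested dissection in the style of [1] controls the total number $\tau$ of meeting pairs. That is not sufficient here. A vertex of degree $d$ contributes $\binom d2$ meeting pairs that are not fill pairs, and this number can far exceed $\operatorname{fill}(G)$. We therefore first decompose $G$ along minimum cuts, so that each piece has only one vertex whose degree needs special treatment.

Blocks with at most three vertices have no fill pairs. By Lemma 2.5 we may thus assume that $G$ is 2-connected and has $n\ge4$ vertices. We write $\varphi=\operatorname{fill}(G)$, and for the analysis we fix an optimal binary layout $T^*$.

A *Gomory–Hu tree* [13] is a tree $R$ on $V$ such that, for every edge $uv$ of $R$, the two components of $R-uv$ define a minimum $u$–$v$ cut of $G$. It can be computed in polynomial time. We root $R$ arbitrarily, denote the parent of $v$ by $p(v)$, and put
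$$\Lambda=\sum_{uv\in E(R)}\lambda(u,v)^2.$$
Terms that refer to a nonexistent parent or child are omitted below.

**Lemma 6.1.** *We have $\Lambda\le256\,\varphi$.*

*Proof.* Let $f(u)$ be the number of fill pairs of $T^*$ that contain an edge at $u$. Then $\sum_uf(u)=4\varphi$. It suffices to show $\lambda^2\le64f(u)$ for every non-root vertex $u$, where $\lambda=\lambda(u,p(u))$.

We first show $f(u)\ge1$. The vertex $u$ lies on a cycle of length at least four. Indeed, it lies on some cycle, and a triangle can be enlarged, keeping all its vertices, by two paths from an outside vertex. Let $ua$ and $ub$ be the edges of this cycle at $u$. The paths of the other cycle edges cover the path of $T^*$ from $a$ to $b$. So one of these edges passes through the node where the paths between $u$, $a$ and $b$ branch. It meets both $ua$ and $ub$, and it is disjoint from at least one of them. This settles the case $\lambda\le8$.

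Now let $\lambda>8$, and walk through $T^*$ from $u$ to $p(u)$. Every link on the way is used by at least $\lambda$ edges. The first link is used by at least $\lambda$ edges at $u$, and the last by at most one edge at $u$. So there are consecutive links such that more than $\lambda/2$ edges at $u$ use the first and at most $\lambda/2$ use the second.

Their common node lies on the paths of more than $\lambda/2$ edges at $u$ and of at least $\lambda/2$ other edges. Each of the latter shares an end with at most two of the former. Hence $f(u)\ge\frac\lambda2\big(\frac\lambda2-2\big)\ge\lambda^2/8$. ∎

**Definition 6.2.** Let $R(v)$ be the set of neighbors of $v$ in $R$. For $u\in R(v)$, let $V_{v,u}$ be the component of $R-v$ containing $u$. The multigraph $G_v$ arises from $G$ by identifying each set $V_{v,u}$ to the single vertex $u$ and deleting loops. Its edges at $v$ are called *spokes*. We put $H_v=G_v-v$.

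In $G_v$, each $u\in R(v)$ has degree $\lambda(u,v)$. In particular $\sum_v|E(H_v)|\le\Lambda$. The tree $T^*$ is also a layout of every $G_v$. The next lemma shows that it is a good layout of all these multigraphs simultaneously.

**Lemma 6.3.** *Let $I_v$ be the number of pairs of edges of $H_v-p(v)$ that meet in $T^*$. Let $D_v$ be the number of pairs, consisting of an edge of $H_v$ and a spoke, that meet in $T^*$. Then*
$$\sum_vI_v\le\varphi+\Lambda,\qquad\sum_vD_v\le4\varphi\log_2n+2\Lambda.$$

*Proof.* Fix $v$ and $u\in R(v)$. By Menger's theorem, $G$ contains $\lambda(u,v)$ edge-disjoint paths from $u$ to $v$. Each uses exactly one edge of the minimum cut $\partial V_{v,u}$. So the edges of this cut can be extended to $u$ by edge-disjoint paths inside $V_{v,u}$. Doing this for all $u$, we turn each edge $g$ of $G_v$ into a path $P_g$ of $G$ with the same ends. For fixed $v$ these paths are edge-disjoint.

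Suppose that $g,g'\in E(G_v)$ meet in $T^*$ and have no common end. Then $P_g$ and $P_{g'}$ are vertex-disjoint. The paths $T^*[e]$ with $e\in P_g$ cover $T^*[g]$, and likewise for $g'$. Hence some $e\in P_g$ and $e'\in P_{g'}$ form a fill pair of $G$. We choose one such pair as the *witness* of $g,g'$. For fixed $v$, different pairs have different witnesses.

The pairs with a common end in $R(v)$ number at most $\frac12\sum_{u\in R(v)}\lambda(u,v)^2$. They contribute at most $\Lambda$ to either sum. Every other pair counted by $I_v$ or $D_v$ has a witness.

For a pair counted by $I_v$, the four ends of the witness lie in subtrees of children of $v$, and not all in the same one. So $v$ is their lowest common ancestor in $R$, and the witness determines $v$. This proves the first bound.

For the second bound, call one child $h(v)$ with a largest subtree *heavy* and the other children *light*. The pairs with one edge at $p(v)$ and the other at $h(v)$ number at most
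$$\lambda(v,p(v))\,\lambda(v,h(v))\le\tfrac12\big(\lambda(v,p(v))^2+\lambda(v,h(v))^2\big),$$
which sums to at most $\Lambda$.

In each remaining pair, one of the two edges avoids both $p(v)$ and $h(v)$. Its witness therefore has an end in the subtree of a light child of $v$. Such a subtree is at most half as large as that of $v$, so a given vertex has this position for at most $\log_2n$ choices of $v$. Thus each fill pair is used at most $4\log_2n$ times. ∎

To lay out the pieces we use balanced cuts. Consider a multigraph with nonnegative integer vertex weights, with size and weights polynomial in $n$. Suppose it has a cut of $k^*$ edges with at least a third of the weight on each side. Then one can find in polynomial time a cut of at most $\alpha k^*$ edges with at least a fraction $c$ of the weight on each side. Here $0<c\le1/3$ is an absolute constant. One has $\alpha=O(\log n)$ deterministically [16], and $\alpha=O(\sqrt{\log n})$ with high probability [2]. (Vertex weights can be simulated by attaching to each vertex a proportional number of new vertices, through edges too heavy to be cut.)

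**Lemma 6.4.** *Let $X\subseteq R(v)$ with $|X|\ge2$, and let $\omega$ be polynomially bounded nonnegative integer weights with $\omega(X)>0$. In polynomial time one can split $X$ into two nonempty parts, joined by $k$ edges of $H_v$, such that the following hold.*

1. *Each part is a single vertex or has weight at most $(1-c)\,\omega(X)$.*
2. *Some link of $T^*$ has the following property. If $Y$ is the set of vertices of $X$ that it separates from $v$, then $\omega(Y)\ge\omega(X)/3$, and at least $k/\alpha$ edges of $H_v$ join $Y$ to $X\setminus Y$.*

*Proof.* If some vertex has weight at least $\omega(X)/3$, split it off and take the link at its leaf. Otherwise root $T^*$ at $v$, and consider a lowest node $t$ with $\omega(X\cap X_t)\ge\omega(X)/3$. It has two children, so $Y=X\cap X_t$ has weight less than $2\omega(X)/3$. Apply the balanced cut algorithm to $H_v[X]$, and take the link above $t$. ∎

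We call this an *$\omega$-split*. Computing it does not require knowledge of $T^*$. For fixed $v$ and $X\subseteq R(v)$, let $\mu(X)$ be the number of spokes ending in $X$, and let $\nu(X)$ be the number of edges of $H_v$ leaving $X$.

> **Algorithm 6.1: Ordering the edges of a block.**
>
> 1. Compute a Gomory–Hu tree $R$.
> 2. For each $v$, build a rooted tree $T_v$ of subsets of $R(v)$. Its root is $R(v)$, and the children of a set $X$ with $|X|\ge2$ are obtained as follows.
>    - *Type I, $\mu(X)>\nu(X)$.* Take the two parts of a $\mu$-split.
>    - *Type II, $\mu(X)\le\nu(X)$.* Compute a split with unit weights. If $\nu(X)>0$, compute a second split in which each vertex is weighted by its number of edges of $H_v$ leaving $X$. Take the nonempty parts of the common refinement.
> 3. Attach a new leaf, representing $v$, to the root of each $T_v$. For each $uv\in E(R)$, link the node $\{u\}$ of $T_v$ to the node $\{v\}$ of $T_u$. This gives a layout $T$ of $G$.
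> 4. Return the ordering obtained from $T$ by Lemma 2.3.

**Theorem 6.5.** *For every graph $G$ on $n$ vertices, an ordering $\sigma$ with*
$$\operatorname{fill}(G,\sigma)\le O(\log^2n)\cdot\operatorname{fill}(G)$$
*can be computed with high probability in randomized polynomial time. The factor $O(\log^3n)$ can be achieved deterministically.*

*Proof.* By Lemmas 2.3 and 2.5, it suffices to show $\operatorname{fill}(G,T)=O(\alpha^2\log n)\,\varphi$ for a block. Below, $X$ ranges over the sets of $T_v$ with at least two elements, and $k_X$ is the number of edges of $H_v$ between different children of $X$. Put
$$K_v=\sum_Xk_X^2,\qquad U_v=\sum_{X\text{ of type I}}k_X\,\mu(X),\qquad U_v'=\sum_{X\text{ of type II}}k_X\,\nu(X).$$

The two edges of a fill pair of $T$ share a node of some $T_v$. They are then both edges of $G_v$, they are not both spokes, and they meet in the layout of $G_v$ formed by $T_v$ and the leaf $v$. Root this layout at $v$ and apply Lemma 2.4. This gives
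$$\operatorname{fill}(G,T)\le\sum_v\sum_Xk_X\big(k_X+\mu(X)+\nu(X)\big)\le\sum_v(K_v+2U_v+2U_v').\tag{7}$$

*The term $K_v$.* In passing to a child with at least two elements, a step of type I reduces $\mu$ by the factor $1-c$, and a step of type II reduces the cardinality by that factor. Both quantities are integers bounded by $n$, and $\mu$ is positive in type I. So $T_v$ has depth $O(\log n)$.

At most two splits are used for each $X$. By Lemma 6.4, at least $k_X/(2\alpha)$ edges of $H_v[X]$ use a common link of $T^*$. Let $j_X$ of these edges avoid $p(v)$. Then
$$k_X\le2\alpha\big(j_X+[\,p(v)\in X\,]\,\lambda(v,p(v))\big).$$
The sets at any one depth are disjoint. So at most one of them contains $p(v)$, and their values $j_X^2=2\binom{j_X}2+j_X$ sum to at most $2I_v+|E(H_v)|$. Therefore
$$K_v=O(\alpha^2\log n)\big(I_v+|E(H_v)|+\lambda(v,p(v))^2\big).$$
Lemmas 6.1 and 6.3 now give $\sum_vK_v=O(\alpha^2\log n)\,\varphi$.

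*The term $U_v$.* We use the charging argument of Charikar and Chatziafratis [6]. For $g\in E(H_v)$, let $m(g)$ be the number of spokes that meet $g$ in $T^*$, so that $D_v=\sum_gm(g)$.

Let $X$ be of type I. The link from Lemma 6.4 is used by at least $\mu(X)/3$ spokes. Hence at least $k_X/\alpha$ edges $g$ of $H_v[X]$ satisfy $\mu(X)\le3m(g)$. Charge $\alpha\mu(X)$ to each of them.

The sets of type I that contain both ends of a fixed edge $g$ form a chain, along which $\mu$ falls at least by the factor $1-c$ in each step. So $g$ is charged at most $3\alpha\,m(g)/c$ in total. Thus $U_v\le3\alpha D_v/c$, and Lemmas 6.1 and 6.3 give $\sum_vU_v=O(\alpha\log n)\,\varphi$.

*The term $U_v'$.* For a child $Y$ of $X$, write $\nu(Y)=a_Y+b_Y$, where $a_Y$ counts the edges leaving $X$ and $b_Y$ counts the edges to $X\setminus Y$. Then $\sum_Ya_Y=\nu(X)$, $b_Y\le k_X$ and $\sum_Yb_Y=2k_X$. If $X$ is of type II and $|Y|\ge2$, then also $a_Y\le(1-c)\nu(X)$. It follows that
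$$\sum_{Y:\,|Y|\ge2}\nu(Y)^2\le\big(1-c\,[X\text{ is of type II}]\big)\,\nu(X)^2+2k_X\nu(X)+2k_X^2.$$
Sum this over all $X$. Since $\nu(R(v))=0$, the left-hand sides add up to $\sum_X\nu(X)^2$. Using $\nu<\mu$ in type I, we obtain
$$c\sum_{X\text{ of type II}}\nu(X)^2\le2(U_v+U_v'+K_v).$$
The inequality $k\nu\le\frac c4\nu^2+\frac1ck^2$ then yields $U_v'\le\frac12(U_v+U_v'+K_v)+K_v/c$, that is,
$$U_v'\le U_v+(1+2/c)K_v.$$

Inserting the three bounds into (7) completes the proof. ∎

## 7 Concluding remarks

We have shown that the hardness found by Kahl and Lang does not depend on starting from hyperedges. It is already present when every rank-1 modification removes a single pair of matrix entries, both for series-parallel graphs and for cubic graphs. For general graphs, the best polynomial-time approximation ratio is larger than every constant unless P = NP, and it is $O(\log^2n)$ if randomization is allowed.

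These results concern the fill-in of the edge–edge adjacency matrix. The sums $\sum|x|$ and $\sum|x|^2$ over the eliminated hyperedges, which are used in the experiments of [15], are different objectives and have not been treated here. We also do not settle the case of graphs that are both planar and of bounded degree, or the exact order of the best approximation ratio.
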